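# Weighted $\mathcal N$-inequalities for the 2-class Single-group Classification Problem: Facets and a $(1+\varepsilon)$-Description

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given points of two classes in $\mathbb R^d$, the 2-class single-group classification problem asks for the fewest outliers whose removal makes the classes linearly separable. Corrêa, Blaum, Marenco, Koch, and Mydlarz introduced the $\mathcal N$-inequalities for the associated polytope and gave sufficient conditions for them to define facets. We extend their theorem to inequalities with integer weights, and we determine what the extension gains.

For general nonnegative outlier costs and $d\ge2$, all the original inequalities together can leave an integrality gap of at least $(d+2)/8$. The weighted inequalities of order at most $k$, whose weights and denominators do not exceed $k$, leave a gap of at most $1+\varepsilon$ once $k\ge100\,d\,\varepsilon^{-2}\ln(2/\varepsilon)$, for $0<\varepsilon\le1/2$ and any number of points. This order is optimal up to a power of $\ln(2/\varepsilon)$ when $d$ is at least a suitable constant times $\ln(2/\varepsilon)$. For each fixed $d\ge2$, the worst gap is $1+k^{-1/2-1/(2d)+o(1)}$. For unit costs, the same estimates in terms of $k$ hold for the original inequalities.

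*Keywords:* classification, polyhedral combinatorics, integrality gap, discrepancy

## 1 Introduction

Training data can rarely be split without error by a hyperplane, so a linear classifier must treat some samples as outliers. This work concerns the polytope that records which samples can be kept together.

An instance $\mathcal I$ consists of points $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ and a partition of $[m]$ into classes $B$ and $R$. A set $U\subseteq[m]$ is *separable* if the points indexed by $U\cap B$ and by $U\cap R$ have disjoint convex hulls. The *2-class single-group classification* problem is to make $[m]$ separable by removing as few indices as possible. We also allow a removal cost $c_i\ge0$ for each point. The convex hull of the incidence vectors of separable sets is denoted by $P_{\mathcal I}$.

Bertsimas and Shioda [5] proposed an integer programming model with several groups per class, and Corrêa, Delle Donne, and Marenco [10] began its polyhedral study. For a single group, Corrêa, Blaum, Marenco, Koch, and Mydlarz [9] introduced the $\mathcal N$-inequalities and gave a facet theorem for them. Araújo, Campêlo, Corrêa, and Labbé [3] studied an analogous problem on graphs. The polytope $P_{\mathcal I}$ is also a feasible subsystem polytope, for which Amaldi, Pfetsch, and Trotter [2] investigated rank facets. These works identify particular facets. To our knowledge, it was not known how closely the $\mathcal N$-inequalities, or any family with bounded coefficients beyond the model constraints, approximate $P_{\mathcal I}$.

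We introduce weights into the $\mathcal N$-inequalities and obtain the following results.

- The facet theorem of [9] extends to the weighted family (Theorem 2.2). For sets in general position that are as small as their number of outliers allows, both of its hypotheses can be dropped (Corollary 2.3).
- For every $d\ge2$, the extension yields a facet that the original inequalities, taken together, miss by a factor of at least $(d+2)/8$ (Theorem 2.4).
- Weights bounded in terms of $d$ and $\varepsilon$ describe every $P_{\mathcal I}$ within a factor $1+\varepsilon$, measured in outlier cost. We determine the trade-off between order and accuracy up to logarithmic factors, both for fixed $d\ge2$ and for $d$ large compared with $\ln(2/\varepsilon)$ (Theorem 3.1).

Our notion of order is related to the pitch of Bienstock and Zuckerberg [6]. Our sampling argument adapts Clarkson's count of local minima [8] and the analysis of sampling with discarded constraints [7,11]. In fixed dimension we use Beck's partial coloring method [4], the halving scheme of Matoušek, Welzl, and Wernisch [15], and Matoušek's discrepancy theorem [14]. Standard discrepancy bounds, and the relative approximations of [12], depend on the total number of points or on the fraction of outliers. We remove this dependence by approximating the minimal outlier sets from one side only. The lower bounds use an estimate of the type proved by Alexander [1]. They also use the link between discrepancy and partitions that tolerate deletions, developed for Tverberg's theorem by Lopez and Soberón [13].

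Section 2 defines the inequalities and proves the facet results. Section 3 states the approximation theorem and proves its upper bounds, and Section 4 proves its lower bounds. Section 5 lists open questions.

## 2 Formulation and weighted valid inequalities

As in [9], the variable $z_i$ indicates that point $i$ is kept. We write $y_i=1-z_i$, and $c(U)=\sum_{i\in U}c_i$ for any vector $c$.

Put $v_i=(\mathbf x_i,1)$ for $i\in B$ and $v_i=-(\mathbf x_i,1)$ for $i\in R$. A *classifier* is a vector $h\in\mathbb R^{d+1}$, and its set of errors is
$$E(h)=\{i:\langle v_i,h\rangle\le0\}.$$
A set is separable exactly when it misses some $E(h)$. Conversely, every finite family of nonzero vectors in $\mathbb R^{d+1}$ represents an instance: change coordinates so that no last coordinate vanishes, and rescale each vector by a positive number.

For $c\ge0$, let $\tau(c)=\min_hc(E(h))$. The minimum is attained by a classifier orthogonal to no $v_i$. We write $\tau(U)$ when $c$ is the incidence vector of $U$.

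An *outlier set* of $U$ is a set $N\subseteq U$ such that $U\setminus N$ is separable. An *$\mathcal N$-set* of $U$ is an inclusion-minimal outlier set. (The text of [9] says "minimum cardinality", but its coefficients $\nu_i$ and its examples require minimality under inclusion.)

Let $U$ be inseparable, and give its elements positive integer weights $w_i$. Define
$$\nu_i=\min\{w(N): N\text{ is an $\mathcal N$-set of }U,\ i\in N\},\qquad U^*=\{i\in U:\nu_i<\infty\}.$$
The *weighted $\mathcal N$-inequality* of $(U,w)$ is
$$\sum_{i\in U^*}\frac{w_i}{\nu_i}\,y_i\ \ge\ 1. \tag{1}$$
Its *order* is $\max_{i\in U^*}\nu_i$. Unit weights give the $\mathcal N$-inequality of $S=U\cap B$ and $T=U\cap R$.

Call an $\mathcal N$-set $N$ *tight* if $\nu_i=w(N)$ for all $i\in N$. The *safe graph* has vertex set $U^*$, and it has an edge $ij$ whenever $N\triangle N'=\{i,j\}$ for two tight sets $N,N'$. In this language, the main theorem of [9] reads as follows.

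**Theorem 2.1 ([9])** *Let $w=\mathbf 1$. Then (1) is valid for $P_{\mathcal I}$. It defines a facet if, for each integer $\nu\ge2$, the set $\{i:\nu_i=\nu\}$ is empty or induces a connected subgraph of the safe graph with more than one vertex, and condition (ii) below holds.*

We extend this result to arbitrary weights. The proof uses the exchange argument that is standard for set covering polytopes [17].

**Theorem 2.2** *Inequality (1) is valid for $P_{\mathcal I}$. It defines a facet if*

(i) *the components of the safe graph can be numbered $C_1,\dots,C_r$ so that each $C_l$ meets a tight set contained in $C_1\cup\dots\cup C_l$, and*

(ii) *for every $j\notin U$, there is a tight set $N$ such that $(U\setminus N)\cup\{j\}$ is separable.*

*Moreover, every facet of $P_{\mathcal I}$ other than a bound $0\le z_i\le1$ is defined by an inequality of the form (1).*

*Proof.* Let $a$ be the coefficient vector of (1). The points of $U$ removed by a feasible solution include an $\mathcal N$-set $N$. Since $\nu_i\le w(N)$ for $i\in N$, we have $a(N)\ge1$, with equality if $N$ is tight. This proves validity.

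The polytope is full-dimensional because singletons are separable. Assume (i) and (ii), and let $\mu z=\mu_0$ hold on the face defined by (1). This face contains the incidence vector of $U\setminus N$ for every tight $N$. Deleting an element $j\in U\setminus U^*$ from such a set shows that $\mu_j=0$. Condition (ii) gives $\mu_j=0$ for $j\notin U$.

Hence $\mu(N)$ has the same value $\kappa$ on all tight sets, and $\mu'=\mu-\kappa a$ sums to zero on each of them. It follows that $\mu'$ is constant on every component of the safe graph. By (i) and induction on $l$, it vanishes on $C_l$. Thus $\mu=\kappa a$, and the face is a facet.

For the last assertion, recall that subsets of separable sets are separable. A facet other than a bound can therefore be written as $wy\ge b$, with $w\ge0$ integral and $b>0$. Let $U$ be the support of $w$. Then $\nu_i\ge b$ for $i\in U$, so $wy/b\ge1$ is the sum of (1) and nonnegative multiples of the bounds $y_i\ge0$. Since it defines a facet, these multiples are zero. ∎

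Under the hypotheses of Theorem 2.1, every component of the safe graph contains a tight set. So Theorem 2.2 contains Theorem 2.1.

Both hypotheses can sometimes be replaced by a count. Say that $U$ is in *general position* if any $d+1$ of its points are affinely independent. Let $U$ be such an inseparable set, let $D\subset U$ have $d$ elements, and let $h\ne0$ be orthogonal to $v_i$ for all $i\in D$. Each of $h$ and $-h$ can be perturbed to classify $D$ correctly without changing any nonzero sign. Therefore
$$U\setminus D\text{ is the disjoint union of two outlier sets of }U. \tag{2}$$
In particular, $|U|\ge d+2\tau(U)$.

**Corollary 2.3** *Let $U$ be inseparable and in general position, with $|U|=d+2\tau(U)$. Then its $\mathcal N$-inequality is $y(U)\ge\tau(U)$, and it defines a facet of $P_{\mathcal I}$ wherever the other points lie.*

*Proof.* Put $\tau=\tau(U)$, and fix $F\subset U$ with $|F|=d-1$. The classifiers vanishing on $F$ form a plane. The other $2\tau+1$ points define distinct lines through its origin. After a perturbation, each open sector gives an outlier set contained in $U\setminus F$. Opposite sectors give complementary sets, so the sizes are $\tau$ and $\tau+1$, and they alternate around the origin.

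Two consecutive lines $i,j$ bound a sector of size $\tau+1$. Its two neighbors give sets of size $\tau$ with symmetric difference $\{i,j\}$. Any two points avoid some $F$, so all $\nu_i$ equal $\tau$ and the safe graph is connected. This gives (i).

For $j\notin U$, choose $D$ in (2) so that its affine hull misses $\mathbf x_j$. This is possible because the facet hyperplanes of a simplex have no common point. Both sets in (2) have size $\tau$, and one of $\pm h$ classifies $j$ correctly. This gives (ii). ∎

We next show what the weights add. The *gap* of a system of valid inequalities is the least $\gamma$ such that $\tau(c)\le\gamma\,cy$ for every $c\ge0$ and every $y\in[0,1]^m$ satisfying the system. For such a $y$, the vector $\gamma y$ dominates a convex combination of incidence vectors of outlier sets. Hence the point with coordinates $\max\{0,1-\gamma y_i\}$ lies in $P_{\mathcal I}$.

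The model constraints $y(U)\ge1$, for $U$ inseparable, have gap at most $d+2$. Indeed, minimal inseparable sets have at most $d+2$ elements, so it suffices to remove the points with $y_i\ge1/(d+2)$. In the worst case, the original $\mathcal N$-inequalities improve on this by no more than a constant factor.

**Theorem 2.4** *Let $d\ge2$, $n=d+1$, and $\beta=\lfloor n/2\rfloor+1$. Let $S\subseteq B$ index the vertices $u_1,\dots,u_n$ of a $d$-simplex with barycenter $0$, and let $T\subseteq R$ index $-u_1,\dots,-u_n$. Then*
$$y(S)+(\beta-1)\,y(T)\ \ge\ \beta \tag{3}$$
*is a weighted $\mathcal N$-inequality satisfying (i) and (ii), wherever the other points lie.*

*If $[m]=S\cup T$, the system of all inequalities (1) with weights at most $W$, of any order, has gap at least $(d+2)/(4W+4)$. The cost vector on the left of (3) witnesses this gap.*

*Proof.* For a classifier $(p,t)$, put $\xi_i=\langle u_i,p\rangle$. The map $p\mapsto\xi$ is a linear bijection onto the vectors with sum zero. The point $u_i$ is classified correctly when $\xi_i>-t$, and its partner $-u_i$ when $\xi_i>t$.

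Removing a pair of partners frees one coordinate of $\xi$, and so leaves a separable set. If no pair is removed, we need a value of $t$ for which the lower bounds on the $\xi_i$ have negative sum. For $t>0$, this means that more than half of $T$ is removed. For $t<0$, it means that more than half of $S$ is removed. The $\mathcal N$-sets of $S\cup T$ are thus the pairs of partners, the $\beta$-subsets of $S$, and the $\beta$-subsets of $T$. (This family is known as the set of minimal nonfaces of a Bier sphere.)

Give weight $1$ to $S$ and weight $\beta-1$ to $T$. Then all $\nu_i$ equal $\beta$, and the pairs and the $\beta$-subsets of $S$ are tight. Since $\beta<n$, the set $S$ lies in one component, which we number first. Every other component meets a tight pair whose other element is in $S$. This gives (i).

The classifier $h_i$ with $t=0$ and $\xi=\mathbf 1-ne_i$ errs on $S\cup T$ only at the $i$th pair, and $\sum_ih_i=0$. For an outside point $j$, some $i$ therefore has $\langle v_j,h_i\rangle\ge0$. Adding a small positive multiple of $v_j$ to $h_i$ proves (ii).

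For the gap, we may assume $2(W+1)\le n$, since otherwise the claimed bound is below $1$. Set $y_i=2(W+1)/n$ on $S$ and $y_i=0$ on $T$. We claim that in any inequality (1) with weights at most $W$, the coefficients on $S$ sum to at least $n/(2W+2)$. Its set $U$ is inseparable, so it omits no pair and omits at most $\lfloor n/2\rfloor$ points of each class.

- If $U$ omits exactly $\lfloor n/2\rfloor$ points of $T$, each of their partners is a singleton $\mathcal N$-set of $U$. These partners contribute $\lfloor n/2\rfloor\ge n/4$.
- Otherwise, let $i\in U\cap S$ have partner $i'$. Then $U\setminus\{i,i'\}$ is separable and $U\setminus\{i'\}$ is not. Hence $\nu_i\le w_i+W$, and the coefficient of $i$ is at least $1/(W+1)$. There are at least $n/2$ such points $i$.

This proves the claim, so $y$ satisfies the whole system. At $y$, the left side of (3) equals $2(W+1)$, whereas $\beta\ge(d+2)/2$. ∎

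## 3 Approximating the polytope

Let $\Gamma(d,k)$ be the supremum, over all instances in $\mathbb R^d$, of the gap of the inequalities (1) of order at most $k$. No general position is assumed.

**Theorem 3.1**

(a) *For all $d,k\ge1$,*
$$1+\frac d{2k}\le\Gamma(d,k)\le6\Big(1+\frac dk\Big).$$

(b) *Let $0<\varepsilon\le1/2$. If $k\ge100\,d\,\varepsilon^{-2}\ln(2/\varepsilon)$, then $\Gamma(d,k)\le1+\varepsilon$. Conversely, there is an absolute constant $C$ such that, if $d\ge C\ln(2/\varepsilon)$ and $\Gamma(d,k)\le1+\varepsilon$, then*
$$k\ge\frac{d}{C\,\varepsilon^2\ln^{3/2}(2/\varepsilon)}.$$

(c) *For each $d\ge2$ there is a constant $C_d$ such that, for all sufficiently large $k$,*
$$\frac{k^{-1/2-1/(2d)}}{C_d\sqrt{\ln k}}\ \le\ \Gamma(d,k)-1\ \le\ C_d\,k^{-1/2-1/(2d)}\ln^2k.$$

*All these bounds remain true if the gap is measured only for $c=\mathbf 1$ and only unit weights are allowed.*

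The last sentence covers exactly the objective and the inequalities of [9]. For general costs, Theorem 2.4 and part (a) show that weights at most $W$ give a worst-case gap of $\Theta(1+d/W)$.

### 3.1 Rank inequalities and the number of $\mathcal N$-sets

Throughout this section, $y\in[0,1]^m$ satisfies all inequalities (1) of order at most $k$.

**Lemma 3.2** *For every integral $c\ge0$, we have $cy\ge\min\{\tau(c),k\}$. If $c$ is a $0/1$ vector, the inequalities with unit weights suffice.*

*Proof.* Let $j=\min\{\tau(c),k\}$, which we may assume positive. Choose a minimal integral $w$ with $0\le w\le c$ and $\tau(w)\ge j$, and let $U$ be its support. For each $i\in U$, some $h$ satisfies $(w-e_i)(E(h))<j$. Thus $i\in E(h)$ and $w(E(h))=j$. The outlier set $E(h)\cap U$ has minimum weight, so it is an $\mathcal N$-set. Hence all $\nu_i$ equal $j$, and (1) reads $wy\ge j$. ∎

By scaling and continuity, it is enough to prove the upper bounds for integral $c$. Form an instance $M$ with $c_i$ copies of point $i$, and give each copy the value $y_i$. Then $\tau(M)=\tau(c)$ and $y(M)=cy$. Lemma 3.2 gives
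$$y(X)\ge\min\{\tau(X),k\}\qquad\text{for all }X\subseteq M. \tag{4}$$
Besides $y\ge0$, this is all that we use about $y$. For $c=\mathbf 1$, therefore, only unit weights are needed.

**Lemma 3.3** *For every instance $M$ in $\mathbb R^d$, with repeated points allowed, there is a family of pairs $(A,V)$ of disjoint subsets of $M$ such that:*

(a) *$|A|\le d$ and $M\setminus V$ is separable, for every pair;*

(b) *every separable $Y$ satisfies $A\subseteq Y\subseteq M\setminus V$ for some pair;*

(c) *$\sum_{(A,V)}q^{|A|}(1-q)^{|V|}\le2$ for all $0<q<1$.*

*Consequently, for $j\ge1$, the number of $\mathcal N$-sets of $M$ with at most $j$ elements is at most $2(e(j+d)/d)^d$.*

*Proof.* For $\sigma=\pm1$, consider the constraints $\langle v_i,(p,\sigma)\rangle\ge\zeta_i$ on $p\in\mathbb R^d$. Choose the numbers $\zeta_i>0$ so small that the constraints of each separable set are feasible for at least one $\sigma$. Choose them also so that constraints tight at a common point have linearly independent normals. This only requires $\zeta$ to avoid finitely many hyperplanes.

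Fix $\sigma$. For each feasible set $Y$ of constraints, take its solution of minimum Euclidean norm. The Lagrange multipliers are unique. Let $A$ be their support, and let $V$ be the set of constraints of $M$ that this solution violates. The pairs obtained for the two values of $\sigma$ satisfy (a) and (b).

By the optimality conditions, every $Y'$ with $A\subseteq Y'\subseteq M\setminus V$ has the same solution and the same multipliers, and hence the same pair. For fixed $\sigma$, the intervals $[A,M\setminus V]$ are therefore disjoint. The summand in (c) is the probability that a random set, containing each element independently with probability $q$, lies in this interval. This proves (c).

If $N$ is an $\mathcal N$-set, applying (b) to $M\setminus N$ gives a pair with $V\subseteq N$, and so $V=N$ by (a). Take $q=d/(j+d)$. Each pair with $|V|\le j$ contributes at least $q^d(1-q)^j\ge(q/e)^d$ to the sum in (c), and the count follows. ∎

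In particular, an inequality (1) of order at most $k$ has at most
$$s(d,k)=2k\big(e(k+d)/d\big)^d \tag{5}$$
nonzero coefficients.

### 3.2 Upper bounds in arbitrary dimension

We prove the upper bounds in parts (a) and (b) of Theorem 3.1. Let $b=\tau(M)$, let $\lambda\ge k+d$, and put
$$\rho=2\Big(\frac\lambda d\Big)^d\Big(\frac\lambda k\Big)^ke^{k+d-\lambda}.$$
We claim that
$$y(M)\ge(1-\rho)\,kb/\lambda. \tag{6}$$
For $b\le\lambda$, this follows from (4). Otherwise, let $X$ contain each element of $M$ independently with probability $p=\lambda/b$.

If $\tau(X)<k$, Lemma 3.3(b) gives a pair with $A\subseteq X$ and $|V\cap X|<k$. Put $\theta=k/\lambda$. Markov's inequality for $\theta^{|V\cap X|}$ yields
$$\Pr[\tau(X)<k]\le\sum_{(A,V)}p^{|A|}\,\theta^{-k}\big(1-p(1-\theta)\big)^{|V|}.$$
With $q=pd/\lambda$, we have
$$p^{|A|}\le(\lambda/d)^dq^{|A|},\qquad1-p(1-\theta)\le(1-q)\,e^{-(\lambda-k-d)/b}.$$
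Also $|V|\ge b$, because $M\setminus V$ is separable. By Lemma 3.3(c), the probability is at most $\rho$. Taking expectations in (4) gives $p\,y(M)\ge(1-\rho)k$, which is (6).

For part (a), take $\lambda=4(k+d)$. Then $(\lambda/d)^d(\lambda/k)^k\le8^{k+d}$, so $\rho\le2(8e^{-3})^{k+d}<1/3$. The gap is at most $6(1+d/k)$.

For part (b), take $\lambda=(1+\varepsilon/2)k$ and write $t=k/d$. Since $x-\ln(1+x)\ge x^2/3$ on $[0,1/2]$,
$$\rho\le2\big(4t\,e^{-t\varepsilon^2/12}\big)^d.$$
The expression in parentheses decreases for $t\ge12\varepsilon^{-2}$. At $t=100\varepsilon^{-2}\ln(2/\varepsilon)$, it is at most $400\varepsilon^{-3}(\varepsilon/2)^8\le\varepsilon/10$. Hence $\rho\le\varepsilon/5$, and the gap is at most $(1+\varepsilon/2)/(1-\varepsilon/5)\le1+\varepsilon$. ∎

The approximating inequalities need not be facets, but they can be replaced by facets of bounded size.

**Corollary 3.4** *For every $d\ge1$ and $\varepsilon>0$ there is a number $K$ such that, in every instance in $\mathbb R^d$, the facet-defining inequalities (1) with $w(U)\le K$ have gap at most $1+\varepsilon$.*

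*Proof.* Choose $k$ with $\Gamma(d,k)\le1+\varepsilon$. By (5), each inequality of order at most $k$ follows from the bounds and the other facets of a subinstance with at most $s(d,k)$ points. There are finitely many $0/1$ polytopes of these dimensions. So these facets can be written as $\mu z\le\mu_0$, with $\mu\ge0$ integral and $\mu_0\le K/2$, where $K$ depends only on $d$ and $\varepsilon$.

Sequential lifting [16] extends each of them to a facet $\mu'z\le\mu_0$ of $P_{\mathcal I}$ with nonnegative integer coefficients. The lifted inequality implies the original one for $z\ge0$. Since $B$ and $R$ are separable, $\mu'([m])\le2\mu_0\le K$. By the proof of Theorem 2.2, the lifted facet has the form (1) with $w=\mu'$. ∎

### 3.3 Upper bound in fixed dimension

In this subsection $d\ge2$ is fixed, and implied constants may depend on $d$. We write $\alpha=1/2-1/(2d)$.

Matoušek [14] proved that a set system on $n$ elements with $O(j^d)$ traces on any $j$ elements has discrepancy $O(n^\alpha)$. A central arrangement of $j$ hyperplanes in $\mathbb R^{d+1}$ has $O(j^d)$ faces. Hence any $n$ nonzero vectors in $\mathbb R^{d+1}$ admit signs $\chi_i=\pm1$ with
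$$|\chi(E(h))|=O(n^\alpha)\qquad\text{for all }h. \tag{7}$$
We need an error term that depends on $\tau(M)$ instead of $|M|$.

**Lemma 3.5** *If $b=\tau(M)$ is sufficiently large, then $M$ contains disjoint sets $M_+,M_-$ with*
$$\tau(M_\pm)\ge b/2-O(b^\alpha\ln^2b).$$

*Proof.* We may assume that $M$ is minimal with $\tau(M)=b$. Then every element lies in an $\mathcal N$-set of size $b$. Let $\mathcal N$ be the family of all $\mathcal N$-sets of $M$. By Lemma 3.3, both $n=|M|$ and $|\mathcal N|$ are $b^{O(1)}$. Put $L=\ln b$. Every $\mathcal N$-set has the form $E(h)$, and every $E(h)$ contains an $\mathcal N$-set. Therefore
$$\tau(X)=\min_{N\in\mathcal N}|N\cap X|\qquad(X\subseteq M). \tag{8}$$

*Step 1: one-sided approximation.* Let $p=b^{1/d-1}$ and $t=\ln(4|\mathcal N|^2)/p=O(b^{2\alpha}L)$. We construct $\mathcal F\subseteq\mathcal N$ with $|\mathcal F|=O(b)$ such that every $N\in\mathcal N$ with $|N|\le2b$ satisfies $|F\setminus N|\le t$ for some $F\in\mathcal F$.

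Sample $X\subseteq M$ at rate $p$. With positive probability, both of the following hold:

- $X$ meets every difference of two $\mathcal N$-sets that has more than $t$ elements;
- $|N\cap X|\le12b^{1/d}$ for every $N\in\mathcal N$ with $|N|\le2b$.

Indeed, the first fails with probability at most $|\mathcal N|^2e^{-pt}=1/4$. By Chernoff's bound, the second fails with probability at most $|\mathcal N|\,2^{-12b^{1/d}}=o(1)$.

Fix such an $X$. For each $\mathcal N$-set $N_0$ of $X$ with $|N_0|\le12b^{1/d}$, extend $X\setminus N_0$ to a maximal separable subset of $M$, and put its complement $F$ into $\mathcal F$. Lemma 3.3, applied to $X$, gives $|\mathcal F|=O(b)$. If $N\in\mathcal N$ and $|N|\le2b$, then $N\cap X$ contains such a set $N_0$. The corresponding $F$ satisfies $F\cap X\subseteq N$. So $F\setminus N$ misses $X$, and it has at most $t$ elements.

*Step 2: partial coloring.* Let $\mathcal A$ consist of the members of $\mathcal N$ and their pairwise differences. Put $n_0=8(|\mathcal F|+1)\ln(n+1)=O(bL)$. Suppose that the set $Z$ of uncolored elements has more than $n_0$ elements.

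By Hoeffding's inequality, at least half of the sign vectors $\chi$ on $Z$ satisfy
$$|\chi(A\cap Z)|\le\sqrt{2|A|\ln(4|\mathcal A|)}\qquad\text{for all }A\in\mathcal A.$$
Among these, at least $2^{|Z|-1}(n+1)^{-|\mathcal F|}>2^{|Z|}e^{-|Z|/8}$ have the same sums on all members of $\mathcal F$. A Hamming ball of radius $|Z|/4$ contains at most $2^{|Z|}e^{-|Z|/8}$ vectors. So two of these sign vectors differ in more than $|Z|/4$ positions. Half their difference colors those positions, obeys the displayed bounds, and sums to zero on every member of $\mathcal F$.

After $O(L)$ rounds, at most $n_0$ elements remain uncolored. The accumulated partial coloring $\chi_1$ satisfies
$$\chi_1(F)=0\quad(F\in\mathcal F),\qquad|\chi_1(A)|\le H\sqrt{|A|}\quad(A\in\mathcal A),$$
with $H=O(L^{3/2})$. By (7), the remaining elements have a coloring $\chi_2$ with $|\chi_2(N)|=O((bL)^\alpha)$ for all $N\in\mathcal N$. Let $M_\pm$ be the color classes of $\chi_1+\chi_2$.

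*Step 3: the estimate.* Let $N\in\mathcal N$. If $|N|>2b$, then $|N|-|\chi_1(N)|\ge|N|/2>b$ for large $b$.

Otherwise, write $|N|=b+\sigma$ with $\sigma\ge0$, and take $F$ from Step 1. Since $|F|\ge b$, we have $|N\setminus F|\le\sigma+t$. Since $\chi_1(F)=0$,
$$|\chi_1(N)|\le H\sqrt t+H\sqrt{\sigma+t}\le2H\sqrt t+\sigma+H^2/4.$$
In both cases, $|N|-|\chi_1(N)|\ge b-O(b^\alpha L^2)$. Finally,
$$2|N\cap M_\pm|\ge|N|-|\chi_1(N)|-|\chi_2(N)|,$$
and (8) completes the proof. ∎

We now prove the upper bound in Theorem 3.1(c). Write the bound of Lemma 3.5 as $(1-\phi(b))\,b/2$, where $\phi(b)$ is a constant times $b^{\alpha-1}\ln^2b$. Let $k$ be large, and start with $M_0=M$.

While $b_j=\tau(M_j)>k$, apply the lemma to $M_j$ and take the part with the smaller value of $y$. Deleting one element lowers $\tau$ by at most one, so this part contains a set $M_{j+1}$ with
$$b_{j+1}=\lceil(1-\phi(b_j))\,b_j/2\rceil\le2b_j/3.$$
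We have $y(M_j)\ge2y(M_{j+1})$. The process stops with some $b_J\le k$, and (4) gives
$$y(M)\ge2^Jb_J\ge b_0\Big(1-\sum_{j<J}\phi(b_j)\Big).$$
The numbers $b_{J-1},b_{J-2},\dots$ exceed $k$ and grow by a factor of at least $3/2$. The sum is therefore $O(\phi(k))=O(k^{-1/2-1/(2d)}\ln^2k)$, as required. ∎

## 4 Lower bounds

Call a vector $a\ge0$ *$k$-coarse* if its nonzero entries are at least $1/k$. The coefficient vector of an inequality (1) of order at most $k$ is $k$-coarse and satisfies $\tau(a)\ge1$.

Suppose that, in some instance, every $k$-coarse $a$ with $\tau(a)\ge1$ has $\|a\|_1\ge\Lambda$, where $\Lambda\ge1$. Then $y=\mathbf 1/\Lambda$ satisfies all inequalities (1) of order at most $k$, so
$$\Gamma(d,k)\ge\Lambda\,\tau(\mathbf 1)/m. \tag{9}$$
All the lower bounds in Theorem 3.1 come from (9), and so they use only unit costs.

### 4.1 Alternating points

Take $v_i=(-1)^i(i,i^2,\dots,i^d,1)$ for $i\in[m]$. These points are in general position. A subset is separable exactly when its sequence of classes changes at most $d$ times. Deleting a point removes at most two changes, so $\tau(\mathbf 1)\ge(m-1-d)/2$.

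Let $a$ be $k$-coarse with $\tau(a)\ge1$. Applying (2) to its support gives $\|a\|_1\ge2+d/k$. Letting $m\to\infty$ in (9) proves the lower bound in Theorem 3.1(a). ∎

### 4.2 Fixed dimension

The next lemma is a variant of Alexander's discrepancy bound [1], with constants that do not depend on the dimension.

**Lemma 4.1** *Let an instance be given by $n\ge2$ unit vectors $u_i$ with $|\langle u_i,u_j\rangle|\le1-\eta$ for $i\ne j$, where $0<\eta\le1$. Put $\gamma=\frac13\big(\eta/\ln(2n)\big)^{1/4}$. Then every $k$-coarse $a$ satisfies*
$$\|a\|_1\ge2\tau(a)+\gamma\sqrt{\tau(a)/k}.$$

*Proof.* For a standard Gaussian vector $h$, put $f(h)=\sum_ia_i\operatorname{sgn}\langle u_i,h\rangle$. The classical formula for the correlation of Gaussian signs gives
$$\mathbb E f^2=\frac2\pi\sum_{i,j}a_ia_j\arcsin\langle u_i,u_j\rangle.$$
On $[-1,1]$ we have $\arcsin x=\sum_{t\text{ odd}}\omega_tx^t$, where for $t=2l+1$,
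$$\omega_t=\binom{2l}{l}\frac{4^{-l}}t\ge\frac{t^{-3/2}}{\sqrt2}.$$

Each matrix $(\langle u_i,u_j\rangle^t)_{i,j}$ is positive semidefinite. For $t\ge t_0=\ln(2n)/\eta$, its off-diagonal entries have absolute value at most $1/(2n)$, so its eigenvalues are at least $1/2$. The first odd $t\ge t_0$ is at most $3t_0$. Comparison with an integral shows that the $\omega_t$ with $t\ge t_0$ sum to at least $(6t_0)^{-1/2}$. Hence
$$\mathbb Ef^2\ge\frac{\|a\|_2^2}{\pi\sqrt{6t_0}}\ge\gamma^2\|a\|_2^2.$$

Since $f$ is odd, some $h$ orthogonal to no $u_i$ has $f(h)\ge\gamma\|a\|_2$. For this $h$, we have $2\tau(a)\le2a(E(h))=\|a\|_1-f(h)$. The lemma follows because $\|a\|_2^2\ge\|a\|_1/k\ge\tau(a)/k$. ∎

We prove the lower bound in Theorem 3.1(c). Fix $d\ge2$ and let $n=\lceil k\ln k\rceil$. A greedy packing of antipodal pairs of caps on the unit sphere of $\mathbb R^{d+1}$ gives $n$ vectors as in Lemma 4.1, with $\eta=\Theta(n^{-2/d})$.

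Multiply these vectors by the signs from (7). A classifier $h$ orthogonal to none of them now makes $\frac12\big(n+\chi(E(h))-\chi(E(-h))\big)$ errors, where $E$ refers to the vectors before the change of signs. Thus $\tau(\mathbf 1)\ge n/2-O(n^\alpha)$. By Lemma 4.1 and (9),
$$\Gamma(d,k)\ge\Big(1+\frac\gamma{2\sqrt k}\Big)\Big(1-O\big(n^{-1/2-1/(2d)}\big)\Big).$$
Here $\gamma/\sqrt k=\Theta\big(n^{-1/(2d)}k^{-1/2}(\ln k)^{-1/4}\big)$, which exceeds the error term by a factor of order $(\ln k)^{1/4}$. For large $k$, it follows that
$$\Gamma(d,k)-1=\Omega\big(k^{-1/2-1/(2d)}(\ln k)^{-1/4-1/(2d)}\big).$$
Since $d\ge2$, this implies the stated bound. ∎

### 4.3 Growing dimension

It remains to prove the converse in Theorem 3.1(b). We combine many small instances in such a way that every valid inequality must use many of them. Let $\ell$ be the least positive integer with $12\ell\,2^{-\ell/2}\le\varepsilon$, so that $\ell=O(\ln(2/\varepsilon))$. Assume $d\ge49\ell$, and put $n=2^\ell$ and $r=\lfloor d/(49\ell)\rfloor$.

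*The inner instance.* Choose $n$ independent uniform vectors in $\{\pm(16\ell)^{-1/2}\}^{16\ell}$. A given pair has inner product exceeding $1/2$ in absolute value with probability at most $2e^{-2\ell}$. By the union bound, some choice has no such pair.

Now multiply the vectors by independent random signs. Their central arrangement has at most $n^{16\ell}$ open cells. In a given cell, there are fewer than $n/2-3\ell\sqrt n$ errors with probability at most $e^{-18\ell^2}<n^{-16\ell}$. We thus obtain vectors $u_1,\dots,u_n$ with
$$\tau(\mathbf 1)\ge n/2-3\ell\sqrt n\ge(1-\varepsilon/2)\,n/2.$$
Lemma 4.1 applies to them with $\eta=1/2$, and then $\gamma\ge\ell^{-1/4}/4$.

*The outer instance.* Let $g_1,\dots,g_{3r}\in\mathbb R^{r+1}$ be the alternating instance of Section 4.1 in dimension $r$. Each of its outlier sets has at least $r$ elements. Each residue class modulo $3$ is an outlier set, because its removal leaves at most $r$ changes of class. The complement of any $r$ indices is also an outlier set.

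*The combined instance.* For $j\in[3r]$ and $i\in[n]$, define
$$v_{ji}=(g_j;\,0,\dots,0,u_i,0,\dots,0)\in\mathbb R^{r+1}\times(\mathbb R^{16\ell})^{3r},$$
with $u_i$ in the $j$th block. This gives $m=3rn$ points in dimension $r+48r\ell\le d$.

A classifier $(h_0;h_1,\dots,h_{3r})$ has $\langle g_j,h_0\rangle\le0$ for at least $r$ indices $j$. For each of them, it errs on all $v_{ji}$ with $\langle u_i,h_j\rangle\le0$. Hence the combined instance has
$$\tau(\mathbf 1)/m\ge(1-\varepsilon/2)/6.$$

Let $a$ be $k$-coarse with $\tau(a)\ge1$. Let $\delta_j$ be the value of $\tau$ in the inner instance for the costs $(a_{ji})_i$. We claim that
$$\sum_{j\in J}\delta_j\ge1\qquad\text{for every outlier set $J$ of the outer instance.} \tag{10}$$
To see this, choose $h_0$ with $\langle g_j,h_0\rangle>0$ for $j\notin J$, and put $h_j=0$ for these $j$. For $j\in J$, let $h_j$ be a large multiple of a classifier attaining $\delta_j$. The errors of the resulting classifier cost at most $\sum_{j\in J}\delta_j$, which proves (10).

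Applying (10) to the three residue classes gives $\sum_j\delta_j\ge3$. Let $t$ be the $r$th largest of the $\delta_j$. By (10), the values other than the $r$ largest sum to at least $1$. So $t>0$, and
$$\sum_j\sqrt{\delta_j}\ge r\sqrt t+1/\sqrt t\ge2\sqrt r.$$
Summing Lemma 4.1 over the blocks gives $\|a\|_1\ge6+2\gamma\sqrt{r/k}$. By (9),
$$\Gamma(d,k)\ge\Big(1+\frac\gamma3\sqrt{\frac rk}\Big)\Big(1-\frac\varepsilon2\Big).$$
If $\Gamma(d,k)\le1+\varepsilon$, the first factor is at most $1+2\varepsilon$. Hence $k\ge\gamma^2r/(36\varepsilon^2)$. Since $r\ge d/(98\ell)$, we obtain $k=\Omega(d\,\varepsilon^{-2}\ell^{-3/2})$ with an absolute constant. This completes the proof of Theorem 3.1. ∎

## 5 Concluding remarks

For unit costs, the $\mathcal N$-inequalities of [9] of bounded order already give nearly exact bounds on the number of outliers. To approximate the whole polytope, weights are necessary, and weights linear in $d$ suffice for any fixed accuracy.

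Several questions remain open. The logarithmic factors in parts (b) and (c) of Theorem 3.1 do not match. We have not estimated the least possible $K$ in Corollary 3.4, and the facets used there need not satisfy hypothesis (i) of Theorem 2.2. Finally, our results concern the strength of the relaxations. They do not supply a practical separation routine, and we have not tested the weighted inequalities computationally.
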